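# A SHORT PROOF OF THE ASYMPTOTIC BEHAVIOR OF THE DUAL ACTIVE SET STRATEGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual active set strategy (DASS) of Hager and Zhang projects a point onto a nonempty polyhedron $\{x\ge 0: l\le Ax\le u\}$, with $l$ and $u$ finite, by alternating between the proximal gradient method SpaRSA and a preferred algorithm. A short proof is given of their theorem that DASS either reaches a dual solution or eventually runs the preferred algorithm alone, even for degenerate problems. The branching tests are applied at every iterate, including the one at which SpaRSA is entered, and an example shows that this convention is needed. The proof rests on one identity: a least squares correction sends every primal iterate into a fixed finite set. It uses no polyhedral error bound, no identification of active constraints, and no convergence theorem for the iterates. The same identity gives a short proof of the Q-linear convergence of the SpaRSA reference values for this problem.

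**Key words.** polyhedral projection, SpaRSA, dual active set strategy, degeneracy, pseudoinverse

**AMS subject classifications.** 90C06, 90C20, 90C25

## 1. Introduction.

We consider the projection problem

$$\min\{\tfrac12\|y-x\|^2 : x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n: l\le Ax\le u,\ x\ge0\}. \tag{1.1}$$

As in Hager and Zhang [9], $A\in\mathbb R^{m\times n}$, the bounds $l\le u$ are finite, and $\Omega$ is nonempty. The dual function is

$$L(\lambda)=\min\{\tfrac12\|y-x\|^2+\lambda^{\mathsf T}(b-Ax): x\ge0,\ l\le b\le u\}. \tag{1.2}$$

Its supremum $L^*$ is finite, since $L(\lambda)\le\frac12\|y-x\|^2$ for every $x\in\Omega$. The minimizers in (1.2) are

$$x(\lambda)=\max\{y+A^{\mathsf T}\lambda,0\},\qquad 
b_i(\lambda)=\begin{cases}\{l_i\}&\text{if }\lambda_i>0,\\ [l_i,u_i]&\text{if }\lambda_i=0,\\ \{u_i\}&\text{if }\lambda_i<0,\end{cases}$$

where the maximum is componentwise. Substitution gives $L=f+\psi$, with

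$$f(\lambda)=\tfrac12\left(\|y\|^2-\|x(\lambda)\|^2\right),\qquad \psi(\lambda)=\sum_{i=1}^m\min\{l_i\lambda_i,u_i\lambda_i\}.$$

Both terms are concave. The gradient $\nabla f(\lambda)=-Ax(\lambda)$ has Lipschitz constant $\|A\|^2$, and $\partial\psi(\lambda)=b(\lambda)$. Thus $\partial L(\lambda)=b(\lambda)-Ax(\lambda)$.

DASS maximizes $L$ by switching between SpaRSA [15] and an asymptotically preferred algorithm (AP). The switch compares the whole subgradient with its part in the free multipliers. The main theorem of [9], Theorem 6.6, states that DASS either reaches a dual solution or eventually executes only AP, with no nondegeneracy assumption. The branching convention under which it holds is specified in section 5 and discussed in Remark 6.2.

The proof in [9], the only one we know, bounds the whole subgradient by a multiple of its free part by comparing both with the distance to the dual solution set. It requires:

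- Li's error bound for piecewise quadratics [12];
- global convergence theorems for SpaRSA and for DASS;
- identification of the signs of the optimal multipliers;
- a comparison of two polyhedral projections, based on Hoffman's bound [10];
- separate upper and lower subgradient estimates.

We obtain a bound of the same form without referring to any solution. The point $x(\lambda)$ is corrected by least squares, using only the free part of the subgradient. The corrected point takes finitely many values, so it is exactly feasible once the subgradient is small. The rest of the subgradient measures the infeasibility of $x(\lambda)$, and is therefore controlled by the size of the correction. A counting argument then replaces the convergence theory.

Several ingredients come from earlier work. The target inequality, and its use with the decreasing switching parameter, are taken from [9]. Comparisons between the free gradient and the remaining components go back to Friedlander and Martínez [5] and Dostál [4]. For a positive definite reduced Hessian, relations analogous to (3.1) and (4.2) below appear in [3, Lem. 3.9]. Pseudoinverse formulas like (3.2) are familiar for the lasso fit [14], and the corrected point corresponds to the subproblem [9, eq. (7.1)] of the dual active set algorithm. Discarding those of finitely many pieces that stay away from a limit is the device behind Robinson's theorem on polyhedral multifunctions [13]. Our contribution is to apply this device to the corrected primal point, where it requires only linear algebra. In related work, a polyhedral active set algorithm for nonlinear objectives is analyzed in [8], where degenerate problems require linear independence and a second-order condition. The recent analysis of Newton methods for degenerate projections in [2] invokes the error bounds of Li and Robinson.

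Section 2 recalls SpaRSA, and section 3 contains the key lemma. Section 4 derives the other principal result of [9], the Q-linear convergence of the SpaRSA reference values; it is not needed for the main theorem. Section 5 states DASS, and section 6 proves the main theorem.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_\infty$ is the sup-norm, and matrix norms are the induced ones. $G^\dagger$ is the Moore–Penrose pseudoinverse of $G$, and $A_{\mathcal F}$ consists of the rows of $A$ indexed by $\mathcal F$. The set of maximizers of $L$ is $\Lambda^*$. Let

$$\mathcal Z(\lambda)=\{i: l_i<u_i,\ \lambda_i=0\}.$$

For $i\notin\mathcal Z(\lambda)$, the sets $b_i(\lambda)$ and $\partial_iL(\lambda)$ are singletons, which we identify with their elements. Define

$$E(\lambda)=\max_i\operatorname{dist}\big((Ax(\lambda))_i,\,b_i(\lambda)\big),\qquad e(\lambda)=\max_{i\notin\mathcal Z(\lambda)}|\partial_iL(\lambda)|,$$

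where an empty maximum is zero. Thus $E(\lambda)$ is the least sup-norm of a subgradient, written $\|\partial L(\lambda)\|_{\min}$ in [9]. We have $e\le E$, and $E(\lambda)=0$ exactly when $\lambda\in\Lambda^*$.

## 2. SpaRSA.

Fix $\rho>1$, $\sigma\in(0,1)$, $0<\alpha_{\min}\le\alpha_{\max}$, and an integer $M\ge1$. In a run of SpaRSA, the reference value $L^R$ at the current iterate $\lambda$ is the least value of $L$ over the last $M$ iterates of that run, including $\lambda$, or over all of them if there are fewer [6].

> **Algorithm 2.1** (one SpaRSA iteration). Choose $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$. For $\alpha=\alpha_0,\rho\alpha_0,\rho^2\alpha_0,\dots$, let $d$ maximize
> $$\nabla f(\lambda)^{\mathsf T}d-\tfrac\alpha2\|d\|^2+\psi(\lambda+d).$$
> Accept the first $\lambda^+=\lambda+d$ for which
> $$L(\lambda^+)\ge L^R+\tfrac{\sigma\alpha}{2}\|d\|^2. \tag{2.1}$$

We recall the standard bound on $\alpha$ (cf. [7]). Comparing the maximizer $d$ with $0$, and using the Lipschitz continuity of $\nabla f$, gives

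$$L(\lambda+d)\ge L(\lambda)+\tfrac12(\alpha-\|A\|^2)\|d\|^2.$$

Since $L(\lambda)\ge L^R$, condition (2.1) holds as soon as $(1-\sigma)\alpha\ge\|A\|^2$. Hence the accepted value satisfies

$$\alpha_{\min}\le\alpha\le\beta:=\max\{\alpha_{\max},\ \rho\|A\|^2/(1-\sigma)\}.$$

The optimality condition for $d$ is

$$Ax(\lambda)+\alpha d\in b(\lambda^+). \tag{2.2}$$

Suppose that $e(\lambda)<E(\lambda)$. Then the maximum defining $E(\lambda)$ is attained at some $i\in\mathcal Z(\lambda)$, so $E(\lambda)$ is the distance from $(Ax(\lambda))_i$ to $[l_i,u_i]$. Since $b_i(\lambda^+)\subset[l_i,u_i]$, (2.2) gives $\alpha|d_i|\ge E(\lambda)$. By (2.1),

$$L(\lambda^+)\ge L^R+\frac{\sigma}{2\beta}E(\lambda)^2\quad\text{whenever } e(\lambda)<E(\lambda). \tag{2.3}$$

## 3. Properties of the minimum norm subgradient.

Given $\lambda\in\mathbb R^m$, let $\mathcal F=\mathcal Z(\lambda)^c$, and let $b_{\mathcal F}$ be the vector with entries $b_i(\lambda)$, $i\in\mathcal F$. Let $D$ be the diagonal matrix with $D_{jj}=1$ if $x_j(\lambda)>0$ and $D_{jj}=0$ otherwise. We call $(\mathcal F,b_{\mathcal F},D)$ the *pattern* of $\lambda$. There are only finitely many patterns. Put

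$$G=A_{\mathcal F}D,\qquad r=b_{\mathcal F}-A_{\mathcal F}x(\lambda),\qquad z=x(\lambda)+G^\dagger r, \tag{3.1}$$

with $G^\dagger r=0$ if $\mathcal F$ is empty. Note that $\|r\|_\infty=e(\lambda)$.

**LEMMA 3.1.** *The point $z$ depends only on the pattern of $\lambda$. Moreover, there is $\delta>0$ such that $z\in\Omega$ and $A_{\mathcal F}z=b_{\mathcal F}$ whenever $E(\lambda)<\delta$.*

*Proof.* Since $\lambda$ vanishes outside $\mathcal F$,

$$x(\lambda)=D(y+A^{\mathsf T}\lambda)=Dy+G^{\mathsf T}\lambda_{\mathcal F},\qquad r=b_{\mathcal F}-Gy-GG^{\mathsf T}\lambda_{\mathcal F}.$$

Because $G^\dagger GG^{\mathsf T}=G^{\mathsf T}$, the multiplier cancels from $z$:

$$z=Dy+G^\dagger(b_{\mathcal F}-Gy). \tag{3.2}$$

This proves the first assertion.

If no $\delta$ exists, the second conclusion fails along a sequence $\lambda_k$ with $E(\lambda_k)\to0$. After passing to a subsequence, all the $\lambda_k$ have the same pattern, and hence the same $G$ and $z$. Their residuals $r$ tend to zero, so $x(\lambda_k)\to z$ by (3.1). Now $x(\lambda_k)\ge0$, and $(Ax(\lambda_k))_i$ is within $E(\lambda_k)$ of $b_i(\lambda_k)\subset[l_i,u_i]$ for every $i$. In the limit, $z\in\Omega$ and $A_{\mathcal F}z=b_{\mathcal F}$, a contradiction. ∎

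Let $K\ge1$ be an upper bound for $\|AG^\dagger\|_\infty$ over the finitely many matrices $G$. It can be chosen to depend only on $A$.

**COROLLARY 3.2.** *If $E(\lambda)<\delta$, then $E(\lambda)\le Ke(\lambda)$.*

*Proof.* For $i\in\mathcal Z(\lambda)$, we have $(Az)_i\in[l_i,u_i]=b_i(\lambda)$. Therefore

$$\operatorname{dist}\big((Ax(\lambda))_i,b_i(\lambda)\big)\le|(Az-Ax(\lambda))_i|=|(AG^\dagger r)_i|\le Ke(\lambda).$$

For the other indices, the distance is at most $e(\lambda)$ by definition. ∎

## 4. Convergence of SpaRSA.

The following inequality of Polyak–Łojasiewicz type is known. It is usually deduced from the error bounds of Hoffman or Li; see [1, 11] and [9, Cor. 3.2]. Here it follows from Lemma 3.1.

**COROLLARY 4.1.** *For each $\lambda_1\in\mathbb R^m$, there is $C>0$ such that*

$$L^*-L(\lambda)\le CE(\lambda)^2\quad\text{whenever } L(\lambda)\ge L(\lambda_1). \tag{4.1}$$

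*Proof.* If $E(\lambda)\ge\delta$, then any $C\ge(L^*-L(\lambda_1))/\delta^2$ works. Suppose that $E(\lambda)<\delta$, and consider the quadratic

$$q(w)=\tfrac12\|y-w\|^2-\lambda^{\mathsf T}Aw+\psi(\lambda).$$

We have $q(x(\lambda))=L(\lambda)$. By Lemma 3.1, $\lambda^{\mathsf T}Az=\psi(\lambda)$ and $z\in\Omega$, so $q(z)=\frac12\|y-z\|^2\ge L^*$.

The gradient $\nabla q(x(\lambda))=x(\lambda)-y-A^{\mathsf T}\lambda$ lies in the null space of $D$. The step $z-x(\lambda)=G^\dagger r$ lies in the range of $G^{\mathsf T}$, and hence in the range of $D$. These vectors are orthogonal, so

$$L^*-L(\lambda)\le q(z)-q(x(\lambda))=\tfrac12\|G^\dagger r\|^2\le\tfrac m2\|G^\dagger\|^2E(\lambda)^2. \tag{4.2}$$

Since there are finitely many $G$, (4.1) follows. ∎

**THEOREM 4.2** ([9, Thm. 3.4]). *Let $\lambda_1,\lambda_2,\dots$ be a run of SpaRSA for the function (1.2), with reference values $L_k^R$. There is $\theta\in[0,1)$ such that*

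$$L^*-L^R_k\le\theta\,(L^*-L^R_{k-M})\quad\text{for all }k>M.$$

*Proof.* By (2.1), $L^R_k$ is nondecreasing and $L(\lambda_k)\ge L(\lambda_1)$. Let $d_k=\lambda_{k+1}-\lambda_k$. By (2.2), the vector $\alpha d_k+Ax(\lambda_k)-Ax(\lambda_{k+1})$ belongs to $\partial L(\lambda_{k+1})$, so

$$E(\lambda_{k+1})\le(\beta+\|A\|^2)\|d_k\|.$$

Combining this with (4.1) and (2.1) gives

$$L^*-L(\lambda_{k+1})\le C_1\big(L(\lambda_{k+1})-L_k^R\big),\qquad C_1=\frac{2C(\beta+\|A\|^2)^2}{\sigma\alpha_{\min}}.$$

Equivalently, $L^*-L(\lambda_{k+1})\le\theta(L^*-L_k^R)$ with $\theta=C_1/(1+C_1)$. For $k>M$, choose $j\in(k-M,k]$ with $L_k^R=L(\lambda_j)$. Then

$$L^*-L_k^R\le\theta(L^*-L^R_{j-1})\le\theta(L^*-L^R_{k-M}).\qquad∎$$

## 5. DASS.

For $\mathcal B\subset\{1,\dots,n\}$, let $L(\lambda,\mathcal B)$ be the minimum in (1.2) when $x_j\ge0$ is imposed only for $j\in\mathcal B$. Clearly $L(\lambda,\mathcal B)\le L(\lambda)$. For $\mathcal B=\mathcal B(\lambda):=\{j:x_j(\lambda)=0\}$, the minimizers are still $x(\lambda)$ and $b(\lambda)$. Hence

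$$L(\lambda,\mathcal B)=L(\lambda)\quad\text{and}\quad\partial L(\lambda,\mathcal B)=\partial L(\lambda)\qquad\text{when }\mathcal B=\mathcal B(\lambda), \tag{5.1}$$

where the subdifferential is taken with $\mathcal B$ fixed.

AP generates pairs $(\lambda_k,\mathcal B_k)$. Of the requirements (AP1)–(AP5) in [9], we need only the following parts.

- **(P1)** If AP starts or restarts at $\lambda_j$, then $\mathcal B_j=\mathcal B(\lambda_j)$, and $L(\lambda_k,\mathcal B_k)$ is nondecreasing until the next restart.
- **(P2)** A restart applies one SpaRSA iteration to the current iterate and resumes AP from the result.

As in [9, eq. (4.4) and proof of Prop. 5.1], each restart and each entry into the SpaRSA phase begins a new run, whose first reference value is the current value of $L$.

Given $\omega\in(0,1)$ and $\tau>0$, the undecided set is

$$\mathcal U(\lambda)=\{i: l_i<u_i,\ \lambda_i\ne0,\ \operatorname{sgn}(\lambda_i)\,\partial_iL(\lambda)\le-\tau E(\lambda)^\omega\}.$$

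Since $|\partial_iL(\lambda)|\le E(\lambda)$ when $\lambda_i\neq0$,

$$\mathcal U(\lambda)=\emptyset\quad\text{if } 0<E(\lambda)<\tau^{1/(1-\omega)}. \tag{5.2}$$

> **Algorithm 5.1** (DASS, [9, Alg. 4.1]). Choose $\lambda_1$ and $\gamma,\xi\in(0,1)$. Stop whenever $E(\lambda_k)=0$.
>
> **Step 1.** At the current iterate $\lambda_k$:
>
> (a) If $e(\lambda_k)\ge\gamma E(\lambda_k)$, go to Step 2.
>
> (b) Otherwise, replace $\gamma$ by $\xi\gamma$ if $\mathcal U(\lambda_k)=\emptyset$. In either case, perform a SpaRSA iteration and repeat Step 1.
>
> **Step 2.** Run AP. At any iterate where $|\partial_iL(\lambda_k,\mathcal B_k)|<\gamma E(\lambda_k)$ for all $i\notin\mathcal Z(\lambda_k)$:
>
> (a) If $e(\lambda_k)<\gamma E(\lambda_k)$, go to Step 1.
>
> (b) Otherwise, restart AP.

A positive stopping tolerance would only truncate the sequence of iterates. The tests of Step 1 apply to every iterate in that step, including the one at which it is entered. In particular, Step 2(a) is always followed by Step 1(b).

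If AP starts or restarts at $\lambda_j$, then by (P1) and (5.1), until the next restart,

$$L(\lambda_k)\ge L(\lambda_k,\mathcal B_k)\ge L(\lambda_j,\mathcal B_j)=L(\lambda_j).$$

By (P2) and (2.1), a restart cannot decrease $L$. Consequently,

$$\text{a visit to Step 2 never ends with a smaller value of }L\text{ than it began with.} \tag{5.3}$$

## 6. Asymptotic convergence.

We now prove the main theorem. It contains the nondegenerate case [9, Thm. 6.5].

**THEOREM 6.1** ([9, Thm. 6.6]). *Apply Algorithm 5.1 to (1.1), with any AP satisfying (P1) and (P2). After finitely many iterations, either $\lambda_k\in\Lambda^*$ or DASS remains in Step 2 and performs only AP. If $\mathcal B_k=\mathcal B(\lambda_k)$ at every AP iterate, then Step 2(b) never occurs, so AP runs without restarts.*

*Proof.* Every return to Step 1 leads to Step 1(b). For the first assertion, it therefore suffices to show that Step 1(b) is executed finitely often. Suppose instead that it is executed at infinitely many iterates $\mu_1,\mu_2,\dots$, listed in order. With the value of $\gamma$ in force when $\mu_t$ is tested,

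$$e(\mu_t)<\gamma E(\mu_t)<E(\mu_t). \tag{6.1}$$

Take $\delta$ as in Lemma 3.1, reduced if necessary so that $\delta\le\tau^{1/(1-\omega)}$. If $E(\mu_t)<\delta$, then (6.1) and Corollary 3.2 force $\gamma>1/K$. By (5.2), $\gamma$ is then multiplied by $\xi<1$. Since $\gamma$ never increases, this happens only finitely often. Hence $E(\mu_t)\ge\delta$ for all large $t$.

Define

$$W_t=\min\{L(\mu_s):\max(0,t-M)<s\le t\}.$$

The iterates of the current SpaRSA run, up to $\mu_t$, are consecutive terms of the list. So the reference value at $\mu_t$ is at least $W_t$. The next term $\mu_{t+1}$ is either the SpaRSA successor $\mu_t^+$ or the end of a visit to Step 2 that began at $\mu_t^+$. By (5.3), (6.1), and (2.3),

$$L(\mu_{t+1})\ge L(\mu_t^+)\ge W_t+\frac{\sigma}{2\beta}E(\mu_t)^2. \tag{6.2}$$

Thus $W_t$ is nondecreasing, and $W_{t+M}\ge W_t+\sigma\delta^2/(2\beta)$ for all large $t$. This contradicts $W_t\le L^*$.

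Finally, if $\mathcal B_k=\mathcal B(\lambda_k)$, then by (5.1) the opening test of Step 2 is the same as the test in Step 2(a). Hence Step 2(b) is never reached. ∎

*Remark 6.1.* The proof gives a bound that is independent of AP. If $\gamma_1$ is the initial value of $\gamma$, then $E(\mu_t)<\delta$ for at most

$$N=\max\{0,\lceil\log(K\gamma_1)/\log(1/\xi)\rceil\}$$

indices $t$. Divide the indices of all but the last execution of Step 1(b) into consecutive blocks of length $M$. By (6.2), each full block containing none of these exceptional indices raises $W_t$ by at least $\sigma\delta^2/(2\beta)$. Since $W_1\ge L(\lambda_1)$, the number of SpaRSA iterations in Step 1 is at most

$$M\left(N+1+\frac{2\beta\,(L^*-L(\lambda_1))}{\sigma\delta^2}\right).$$

*Remark 6.2.* The wording of [9, Alg. 4.1] might also be read as applying the tests of Step 1 only after a SpaRSA iteration. Under that reading the theorem is false, because $\gamma$ may never decrease. Take $n=1$, $m=2$, $y=1$, $\gamma=0.1$, $\alpha_0=802$, and

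$$A=(1,-20)^{\mathsf T},\qquad l=(1,-20)^{\mathsf T},\qquad u=(2,0)^{\mathsf T}.$$

Where $\lambda\ge0$ and $s:=(1,-20)\lambda>0$, we have $L(\lambda)=-s^2/2$. On this region, the map $\lambda\mapsto(s/2,0)$ with $\mathcal B_k=\emptyset$ is an admissible AP iteration in the sense of [9].

At $(t,0)$ with $t>0$, we have $e=t$ and $E=20t$, so $e<\gamma E$. SpaRSA accepts the point $(801t/802,\,20t/802)$, at which $s=t/2$ and $e=E$. DASS therefore enters Step 2. AP moves to $(t/4,0)$, and Step 2(a) returns control to Step 1. If the entry point is not tested, this cycle repeats forever.

## 7. Conclusions.

The corrected point (3.1) depends only on the pattern of the multiplier, and it is feasible whenever the minimum norm subgradient is small. For problem (1.1), this fact and the SpaRSA line search condition show that DASS executes Step 1 only finitely often. They also give the Q-linear convergence of the SpaRSA reference values. Neither argument estimates the distance from an iterate to the dual solution set, and the results of [9] about that distance are neither used nor reproved.

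## REFERENCES

[1] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. Suter, *From error bounds to the complexity of first-order descent methods for convex functions*, Math. Program., 165 (2017), pp. 471–507.

[2] C. Ding, F. Feng, and X. Li, *Semismooth Newton methods for degenerate polyhedral projection*, arXiv:2607.12551, 2026.

[3] D. di Serafino, G. Toraldo, M. Viola, and J. Barlow, *A two-phase gradient method for quadratic programming problems with a single linear constraint and bounds on the variables*, SIAM J. Optim., 28 (2018), pp. 2809–2838.

[4] Z. Dostál, *Box constrained quadratic programming with proportioning and projections*, SIAM J. Optim., 7 (1997), pp. 871–887.

[5] A. Friedlander and J. M. Martínez, *On the maximization of a concave quadratic function with box constraints*, SIAM J. Optim., 4 (1994), pp. 177–192.

[6] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., 23 (1986), pp. 707–716.

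[7] W. W. Hager, D. T. Phan, and H. Zhang, *Gradient-based methods for sparse recovery*, SIAM J. Imaging Sci., 4 (2011), pp. 146–165.

[8] W. W. Hager and H. Zhang, *An active set algorithm for nonlinear optimization with polyhedral constraints*, Sci. China Math., 59 (2016), pp. 1525–1542.

[9] W. W. Hager and H. Zhang, *Projection onto a polyhedron that exploits sparsity*, SIAM J. Optim., 26 (2016), pp. 1773–1798.

[10] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. National Bureau Standards, 49 (1952), pp. 263–265.

[11] H. Karimi, J. Nutini, and M. Schmidt, *Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition*, arXiv:1608.04636, 2016.

[12] W. Li, *Error bounds for piecewise convex quadratic programs and applications*, SIAM J. Control Optim., 33 (1995), pp. 1510–1529.

[13] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 14 (1981), pp. 206–214.

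[14] R. J. Tibshirani and J. Taylor, *Degrees of freedom in lasso problems*, Ann. Statist., 40 (2012), pp. 1198–1232.

[15] S. J. Wright, R. D. Nowak, and M. A. T. Figueiredo, *Sparse reconstruction by separable approximation*, IEEE Trans. Signal Process., 57 (2009), pp. 2479–2493.
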